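# Reward Teaching on a Budget: How Many Clients Can One Server Teach?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reward teaching, a server moves $M$ self-interested bandit clients to the globally best arm by adjusting the rewards they see. A total adjustment of $O(M\log T)$ is known to suffice over $T$ rounds, but the known designs start spending on all clients at once. This paper asks what a server can do with an income of $B$ per round, which it may save but not borrow against. Teaching then takes time exponential in $M/B$. Let $G$ be the total mean reward per round that the clients give up by moving to the global optimum. In large federations of UCB1 or $\varepsilon$-greedy clients, the logarithm of the teaching time lies between $\frac34G/B$ and $2G/B$, up to $o(M/B)$. When every client ranks the global optimum first or second, and in particular for two arms, the exact value is $H/B$ for an explicit sum $H$ of client prices. It is attained by *Teaching-On-Budget (TOB)*, which needs neither the means nor the clients' strategies. With UCB1 clients and $M\asymp B\log T$, the optimal regret in this case is $MT^{\min\{1,H/(B\log T)\}+o(1)}$. For UCB1 clients, start-up capital of order $M\log(M/B)$ is necessary and sufficient to remove the exponential delay.

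## I. Introduction

Reward teaching was introduced by Shi, Xiong, Shen and Yang [1] for federated multi-armed bandits (FMAB) [2] whose clients cannot be reprogrammed. Each client runs its own bandit algorithm, and the server influences it only by changing its rewards. The TAL and TWL algorithms of [1] achieve regret and adjustment cost $O(M\log T)$, so their average cost per round vanishes.

This average hides when the cost is paid. Both algorithms overwrite every client's reward from the first round on. A base station, however, has a fixed amount of spare resources per slot, and a platform funds its bonuses from current revenue. *How long does teaching take if the server must live on an income of $B\ll M$ per round?*

The cost bound suggests saving for about $M/B$ rounds, up to logarithms, and then teaching everyone. This fails because a waiting client keeps collecting evidence for its favorite arm. The warm-start analysis of [1] already charges for such a history in proportion to its length. With a shared budget, the charges compound: paying for one client delays the others, which makes each of them more expensive.

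The contributions are as follows.

- **An exponential lower bound.** Even a server that knows all means needs about $\exp(\frac34G/B)$ rounds. An income of $G$ would compensate all clients forever. Measured by required income, teaching therefore saves only a factor $\Theta(\log T)$ over permanent compensation.
- **An algorithm with a matching exponent.** TOB needs about $\exp(H/B)\le\exp(2G/B)$ rounds. The constant $H$ is optimal when each client ranks the global optimum first or second.
- **The optimal way to teach a late client.** The price of a client solves a planar variational problem. The solution first subsidizes the target arm and later withdraws the subsidy. The penalties-only rule of TAL can be more expensive by an unbounded factor.
- **The value of capital.** For UCB1 clients, the delay disappears at a start-up capital of order $M\log(M/B)$, and not before.

## II. Related Works

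**Reward adjustments in MAB.** The total cost of forcing a given arm on one learner is studied in [3]–[6]. The rule of showing zero on all other arms, used in [1] and here, appears in [5]. Attacks on cooperating learners are considered in [7]. The closest works are [8], which limits how often fake samples may be given to one learner, and [9], which attacks one warm-started learner offline. The latter shows that promoting the target can be necessary for optimal cost, and it keeps the target's empirical mean above a threshold. None of these works has learners competing for a common income.

**Steering learning agents.** The per-round budget of [10] caps individual payments, whereas ours is shared. Our client class is in the spirit of mean-based learners [11], against which optimal play has been reduced to continuous control [12]. Withdrawing a subsidy and letting the client coast resembles the free-fall contracts of [13].

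**Scheduling.** Compounding delay is familiar from jobs whose length is proportional to their start time [14]. There the deterioration rates are inputs. Here they must be derived, and the lower bound must cover arbitrary adaptive and interleaved adjustments.

## III. Problem Formulation

### A. FMAB and Reward Teaching

The model is that of [1]. In each round, each client $m\in[M]$ pulls one of $K\ge2$ arms. The successive *raw* rewards of arm $k$ at client $m$ are i.i.d. in $[0,1]$ with mean $\mu_{k,m}$. These sequences and the clients' internal randomness are independent. After seeing the actions and raw rewards, the server adds $\sigma_m(t)$ to client $m$'s reward. The result must lie in $[0,1]$, and only the result is shown to the client.

The target $k_\dagger$ maximizes $\nu_k=\frac1M\sum_m\mu_{k,m}$. Let $N_{k,m}(t)$ count pulls through round $t$. The global regret is
$$R_F(T)=\sum_m\sum_k(\nu_{k_\dagger}-\nu_k)\,\mathbb E N_{k,m}(T).$$
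We write $\dagger$ for $k_\dagger$ in subscripts and put
$$a_m=\max_k\mu_{k,m},\qquad b_m=\mu_{\dagger,m},\qquad G=\sum_m(a_m-b_m).$$
A client is *top-two* if at most one of its arms has mean above $b_m$.

Throughout, $b_m\ge\mu_0>0$ for all $m$, and $\nu_\dagger-\nu_k\ge\Delta_0>0$ for $k\ne k_\dagger$. Constants $C$ depend only on $K,\mu_0,\Delta_0$ and the parameter $L$ below. Constants $c>0$, and the meaning of "large", may also depend on the accuracy parameters $\delta$ and $\xi$.

### B. Budget

Let $A_m(t)=\sum_{r\le t}|\sigma_m(r)|$. A server with income $B$ and capital $B_0$ is *solvent* if, almost surely,
$$\sum_m A_m(t)\le B_0+Bt\qquad\text{for all }t.\tag{1}$$
For example, a server that adjusts at most $B$ clients per round is solvent. We take $B_0=0$ unless stated otherwise and write $\lambda=M/B$.

### C. Client Strategies

The index $m$ is dropped when one client is considered. Each client begins by pulling every arm once. Let $S_k(t)$ be the total reward shown on arm $k$, and let $\hat\mu_k=S_k/N_k$. The client's *level* is $\ell(t)=\max_k\hat\mu_k(t)$.

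**Definition 1 (Near-greedy Strategies).** Fix $L\ge1$. A round $t>K$ is *regular* if the pulled arm $k$ satisfies
$$\hat\mu_k(t-1)+\sqrt{L\log t/N_k(t-1)}\ge\ell(t-1).$$
A strategy is *near-greedy* if there is a time $\Theta$, determined by its internal randomness, with $\mathbb P(\Theta>t)\le Lt^{-1/L}$ and the following property. Whatever rewards are shown, for all $t\ge\Theta$:

1. $N_k(t)\ge(\log t)/L$ for every $k$;
2. at most $L\log t$ of the first $t$ rounds are not regular.

**Lemma 2.** UCB1 and $\varepsilon$-greedy [15], with $\varepsilon(t)=\min\{1,c_0K/t\}$ for any $c_0>0$, are near-greedy for a suitable $L$.

All clients are assumed near-greedy, and their strategies may differ.

Given $\delta>0$, the *settling time* $\Theta_m$ is the least integer $t\ge\max\{\Theta,K\}$ such that, for every arm and every $n\ge(\log t)/L$, the first $n$ raw rewards average to within $\delta$ of their mean. Settling times are independent across clients and do not depend on the server. Hoeffding's inequality and a union bound give
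$$\mathbb P(\Theta_m>t)\le t^{-c}\qquad\text{for large }t.\tag{2}$$
From time $\Theta_m$ on, all of client $m$'s raw empirical means are $\delta$-accurate.

## IV. The Price of Teaching and the Design Objective

Under (1), the sum $\sum_m\sum_{t\le T}|\sigma_m(t)|/t$ is at most about $B\log T$. We therefore price a client by its adjustments, weighted by $1/t$.

To motivate the definition, ignore noise and consider a client with favorite mean $a$ and target mean $b$, left alone until time $s$. Showing zeros until the favorite has $zs$ pulls costs $as(z-1)$ and lowers its empirical mean to $y=a/z$. Bonuses totalling $asu$ hold the target's empirical mean at $y$ over $asu/(y-b)$ pulls. The two pull counts add up to $s\tau(z,u)$, where
$$\tau(z,u)=z\Big(1+\frac{Ru}{R-z}\Big),\qquad R=a/b.$$

**Definition 3 (Lessons and Prices).** For $0<b<a$, a *lesson* is a bounded, continuous, piecewise smooth path $(z,u)$ that is nondecreasing in both coordinates. It starts at $(1,0)$ and stops on reaching $z=R$. Its price is $a\int(dz+du)/\tau$. Let $h(a,b)$ be the infimum of these prices, let $h(a,a)=0$, and put
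$$H=\sum_m h(a_m,b_m).$$

**Lemma 4 (Optimal Lesson).** Define
$$\bar u(y)=\frac{(y-b)(a+b-y)}{y^2},\qquad y^*=\min\Big\{a,\frac{2b(a+b)}{a+2b}\Big\},$$
$$u_U(y)=\min\{U,\bar u(\max\{y,y^*\})\},\qquad q_U(y)=\frac{y-b}{y-b+yu_U(y)}.$$
An optimal lesson exists, and
$$h(a,b)=\min_{0\le U\le\bar u(y^*)}\int_b^a\Big[\frac{(a+b)q_U(y)-b}{y}-\log q_U(y)\Big]dy.\tag{3}$$
Moreover, $h(a,b)\le2(a-b)$, and $h$ is Lipschitz on $\{\mu_0/2\le b\le a\le1\}$. The ratio $h(a,b)/(a-b)$ tends to $2$ as $b/a\to0$. As $b/a\to1$, it tends to
$$\min_{0\le w\le1}\big[1+\log(1+w)-w\log(1+1/w)\big]\approx0.821.$$

The teaching phase of TAL corresponds to $u\equiv0$. Its price $a\log(a/b)$ is unbounded as $b\to0$.

**Theorem 5 (Lower Bound).** Let $p_m=\frac34(a_m-b_m)$. For any top-two client, one may instead take $p_m=h(a_m,b_m)$. For every $\xi>0$ there is $\eta>0$ such that the following holds. If $\lambda$ is large, $B_0\le\eta M\log\lambda$ and $T\ge\lambda$, then every solvent server, even one that knows the instance, satisfies
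$$\sum_m p_m\frac{\mathbb E N_{\dagger,m}(T)}{T}\le B\log T+\xi M.$$

Thus a horizon $T$ provides a teaching capacity of $B\log T$, and each taught client uses at least its price. This sets the objective.

> **Goal:** Teach an unknown instance by time $\exp((H+o(M))/B)$ while remaining solvent.

## V. TOB: Algorithm Design

TOB learns from the clients' own exploration, which is free, and then starts their lessons at geometrically spaced times. Its inputs are $B$, $\mu_0$ and a small $\delta>0$. Set $T_0=\lceil e^{\delta^5\lambda}\rceil$ and $T_1=\lceil e^{\delta\lambda}\rceil$. Estimates are rounded by $[x]=\max\{\mu_0/2,\ \delta\lfloor x/\delta\rfloor-5\delta\}$.

A *type* is a pair $a\ge b$ of rounded values. Parametrize its optimal lesson as $(z(x),u(x))$ by $x=\tau$. Extend it by $(1,0)$ for $x\le1$, and by its endpoint if it ends at a finite $x$. If $a=b$, it is constantly $(1,0)$. The type's *floor*, *cost profile* and *weight* are
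$$y(x)=\frac a{z(x)},\qquad \phi(x)=\big[a(z(x)+u(x)-1)+\sqrt\delta\,\big]\mathbf 1\{x>1\},\qquad w=h(a,b)+\sqrt\delta.$$
One additional *reserve type* has floor $0$, profile $(2/\mu_0)\mathbf 1\{x>1\}$ and weight $2/\mu_0$. For every type, integration by parts gives $w=\int_1^\infty\phi(x)x^{-2}dx$.

**Algorithm 1: TOB**

1. **Observe.** Make no adjustments through round $T_0$. Set $k_\ddagger=\arg\max_k\sum_m\hat\mu_{k,m}(T_0)$. Give client $m$ the type $(a,b)=([\ell_m(T_0)],[\hat\mu_{k_\ddagger,m}(T_0)])$.
2. **Prepare.** For $T_0<t\le T_1$, show $1$ when a client pulls $k_\ddagger$ with $\hat\mu_{k_\ddagger}(t-1)<a$. A client is *ready* if $\hat\mu_{k_\ddagger}(T_1)\ge a-\delta$. Move all other clients to the reserve type.
3. **Schedule.** List the clients type by type. The first start time is $T_1$. After a client with start time $s$ and weight $w$, the next start time is $s\exp\big(\frac{w}{(1-4\delta)B}\big)$, multiplied by $\lambda$ if the type changes.
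4. **Teach.** For $t>T_1$, treat a client with start time $s$ as follows. Show $1$ if it pulls $k_\ddagger$ with $\hat\mu_{k_\ddagger}(t-1)<y(t/s)$. Show $0$ if it pulls another arm and $t>s$. Otherwise show the raw reward.
5. **Guard.** If a round's adjustments would violate (1), cancel them and stop adjusting permanently.

The guard makes TOB solvent on every sample path.

## VI. TOB: Theoretical Analysis

We first bound the cost of one client, then the cost of the schedule, and then specialize to UCB1. Throughout, $\delta$ is sufficiently small and $B,\lambda$ are large. All proofs are in the appendices.

**Lemma 6 (One Client in TOB).** Run TOB without the guard. Suppose $k_\ddagger=k_\dagger$ and $\Theta_m\le T_0$, and let client $m$ have start time $s$ and profile $\phi$. Then
$$A_m(t)\le s\phi(t/s)+Ct^{3/4}\quad(t>T_0),\qquad t-N_{\dagger,m}(t)\le C(s+t^{2/3})\quad(t\ge T_1).$$
If also $\Theta_m\le\sqrt\lambda$, the client is ready.

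**Lemma 7 (Schedule in TOB).** For every assignment of types and every $t$,
$$\sum_m s_m\phi_m(t/s_m)\le(1-2\delta)Bt.$$

**Theorem 8 (Overall Performance of TOB).** For every $\xi>0$ there is $\delta>0$ such that, for large $B$ and $\lambda$ and all $T$,
$$R_F(T)\le CM\big(T^*+T^{2/3}+Te^{-c\lambda}\big),\qquad T^*=\exp\Big(\frac{H+\xi M}{B}\Big).$$

To compare the bounds, consider the *large-federation limit*: a sequence of problems with $T\to\infty$, $B\to\infty$ and $M=\Theta(B\log T)$. Put $P=H$ if all clients are top-two, and $P=\frac34G$ otherwise.

**Corollary 9 (Teaching Threshold).** In this limit:

- If $\limsup H/(B\log T)<1$, then TOB with a small enough $\delta$ has regret $o(MT)$.
- If $\liminf P/(B\log T)>1$, then every solvent server has regret $\Omega(MT)$.

The corollary covers UCB1, $\varepsilon$-greedy and their mixtures, with the same constants. By the limits in Lemma 4, the universal upper constant $2$ cannot be lowered, and $\frac34$ cannot be raised above $0.821$.

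### A. UCB Clients

For UCB1, the threshold extends to a regret exponent.

**Theorem 10 (TOB with UCB1 Clients).** If all clients run UCB1, the bound of Theorem 8 improves to
$$R_F(T)\le CM(T^*+\log T+Te^{-cM}).$$
In the large-federation limit, the least regret $R^*$ of a solvent server satisfies
$$MT^{\min\{1,P/(B\log T)\}-o(1)}\le R^*\le MT^{\min\{1,H/(B\log T)\}+o(1)}.$$

### B. Discussions

The exponents coincide when all clients are top-two. Otherwise they differ by a factor of at most $8/3$, and the exact value is not determined here. The difficulty is that a client can be moved through arms ranked between its favorite and the target. Also, TOB may spend savings. The lower bound covers a hard cap of $B$ per round, but the upper bound is not claimed under such a cap.

## VII. Start-up Capital: An Extension

Theorem 5 tolerates capital $\eta M\log\lambda$. A larger constant removes the delay.

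**Theorem 11 (Sufficient Capital).** There is $C$ such that, with UCB1 clients, $\lambda\ge2$ and $B_0\ge CM\log\lambda$, a solvent server that does not know the means achieves
$$R_F(T)\le CM(\log T+Te^{-cM})\qquad\text{for all }T\ge2.$$

## VIII. Conclusions

Reward teaching has logarithmic cost when the server can pay early. On a fixed income, warm-start costs compound, and a server can teach only $\Theta(B\log T)$ clients with constant gaps $a_m-b_m$ in $T$ rounds. The exact threshold was found for top-two clients, and a constant-factor characterization in general. Open questions are the exact price when intermediate arms are present, the effect of a hard per-round cap, and the case of Thompson sampling clients.

## Appendix A. Client Strategies

**Proof of Lemma 2.** Every UCB1 round after initialization is regular for $L\ge2$, since the largest index is at least $\ell$. By time $t$, some arm has at least $t/K$ pulls. At its last pull, in a round $r\ge t/K$, its index is at most $2$ if $t$ is large. Hence every arm has $\sqrt{2\log r/N_k(r-1)}\le2$, which gives $N_k(t)\ge\frac12\log(t/K)$. So a constant $\Theta$ works.

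For $\varepsilon$-greedy, every greedy round is regular. The number of exploration rounds up to $t$ that select a given arm is a sum of independent indicators with mean $c_0\log t+O(1)$. By Chernoff's bound, at $t=2^j$ all these counts are within a factor of two of their means, except with probability $O(2^{-cj})$. Sum over $j$ and use monotonicity between dyadic times. ∎

**Lemma 12 (Pulls Track the Level).** Let $t\ge\Theta_m$ be large and $y\in[0,1]$. If $\ell(r)\ge y$ for all integers $r\in[\sqrt t,t)$, then for every $k$,
$$yN_k(t)\le S_k(t)+t^{2/3}.$$

*Proof.* Let $r$ be the last regular round in $[\sqrt t+1,t]$ in which $k$ is pulled. If there is none, $N_k(t)\le\sqrt t+1+L\log t$. Otherwise $yN_k(r-1)\le S_k(r-1)+\sqrt{Lt\log t}$ and $N_k(t)\le N_k(r-1)+1+L\log t$. Since $S_k$ is nondecreasing, the claim follows. ∎

## Appendix B. The Price: Lemma 4

**Formula.** Along a lesson, put $y=a/z$ and $q=z/\tau=(y-b)/(y-b+uy)$. Then $a/\tau=qy$ and $u=(1-b/y)(1/q-1)$. Differentiation gives
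$$a\,\frac{dz+du}{\tau}=-F(y,q)\,dy+d\Big[(y-b)\log\frac1q\Big],\qquad F(y,q)=\frac{(a+b)q-b}{y}-\log q.$$
The bracket vanishes at both ends, so the price is $\int_b^aF(y,q(y))\,dy$, with $u(y)$ nonincreasing in $y$.

The function $F$ is convex in $q$ and is minimized at $q=y/(a+b)$, that is, at $u=\bar u(y)$. Moving $u(y)$ toward $\bar u(y)$ therefore cannot raise the price. The function $\bar u$ increases on $[b,y^*]$ and decreases on $[y^*,a]$.

Given $u$, let $U=\sup_{b<y<y^*}\min\{u(y),\bar u(y)\}$. For $y<y^*$, the opposite monotonicities place $U$ between $u(y)$ and $\bar u(y)$. For $y>y^*$, we have $U\ge\min\{u(y),\bar u(y)\}$, so $\min\{U,\bar u(y)\}$ lies between them. Thus $u_U$ is no more expensive than $u$. Preceded by a vertical segment at $z=1$, it is a lesson. Its price is continuous in $U$, which proves (3).

**Upper bound.** The lesson $u=z-1$ has $\tau=z^2(R-1)/(R-z)$. Its price is
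$$2a\Big(1-\frac{\log R}{R-1}\Big)\le2a(1-1/R)=2(a-b).$$

**Continuity.** Write $h=a\Phi(R)$ and let $1<R'<R$. Truncating a lesson at $z=R'$ shows $\Phi(R')\le\Phi(R)$. Conversely, dilating an $R'$-lesson about $(1,0)$ by $\theta=(R-1)/(R'-1)$ gives an $R$-lesson, and $\tau$ is no smaller at corresponding points. Since $\Phi(R')\le\log R'\le R'-1$, we get
$$\Phi(R)\le\theta\Phi(R')\le\Phi(R')+R-R'.$$
So $\Phi$ is $1$-Lipschitz on $[1,\infty)$.

**Limits.** Pointwise minimization of $F$ gives $h\ge\int_b^a[1-b/y+\log((a+b)/y)]\,dy$. This is $(2-o(1))a$ as $b/a\to0$.

For $b/a$ near $1$ we have $y^*=a$, so $u_U\equiv U$. Substitute $x=(y-b)/(a-b)$ and $w=Ua/(a-b)\in[0,b/a]$. The integral in (3), divided by $a-b$, converges uniformly in $w$ to
$$\int_0^1\Big[\frac{2x}{x+w}-1+\log\Big(1+\frac wx\Big)\Big]dx=1+\log(1+w)-w\log(1+1/w).\qquad∎$$

## Appendix C. The Lower Bound: Theorem 5

Fix a small $\delta$ and a large $\lambda$. Put $t_1=\lfloor\lambda\rfloor$, $t_0=\lfloor\sqrt{t_1}\rfloor$ and
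$$J_m=\sum_{t_1<t\le T}\frac{|\sigma_m(t)|}{t}.$$
The next two lemmas are pathwise. They concern one client, with $a=a_m$ and $b=b_m$, such that
$$\Theta_m\le t_0,\qquad A(t_1)\le\frac{\delta\log t_0}{L},\qquad\min_{t_0\le t\le T}\ell(t)\le b+3\delta.\tag{4}$$
The first two conditions give $A(t_1)\le\delta N_k(t)$ for all $k$ and $t\ge t_0$. In particular, $\ell\ge a-2\delta$ on $[t_0,t_1]$.

### A. Top-two Clients

**Lemma 13.** Under (4), a top-two client has $J\ge h(a,b)-C\delta$.

*Proof.* We may assume $a-b>6\delta$. Let arm $1$ be the favorite, and put $S=S_1$, $a'=a-2\delta$ and $b'=b+2\delta$.

Build a path starting from $(z,u)=(1,0)$ at time $t_1$. In each later round $t$, add $|\sigma(t)|/S(t-1)$ to $z$ if arm $1$ is pulled, and to $u$ otherwise. Because $S$ is nondecreasing, the absolute adjustments in $(t_1,t]$ total at most $(z-1)S$ on arm $1$ and at most $uS$ on the other arms. Hence, at every $t\ge t_1$,
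$$a'N_1\le zS,\qquad\sum_{k\ne1}S_k\le b'(t-N_1)+uS.\tag{5}$$
The first inequality shows that $\ell\ge a'/z(t)$ throughout $[t_0,t]$. By (4), $z$ must reach $z^\sharp=a'/(b'+\delta)$ by time $T$.

While $z<z^\sharp$, Lemma 12 and (5) give $(a'/z-b')(t-N_1)\le uS+Kt^{2/3}$, where $a'/z-b'\ge\delta$. Therefore
$$t-\frac{Kt^{2/3}}\delta\le S\Big(\frac z{a'}+\frac u{a'/z-b'}\Big)=\frac S{a'}\,\tau(z,u),$$
where $\tau$ is defined with $R=a'/b'$. The left side is at least $(1-\delta)(t+1)$. So the next increment of the path satisfies
$$\frac{|\sigma(t+1)|}{t+1}=\frac{S(t)(\Delta z+\Delta u)}{t+1}\ge(1-\delta)\,a'\,\frac{\Delta z+\Delta u}{\tau(z(t),u(t))}.$$
Since $\tau$ increases in both coordinates, $J$ is at least $1-\delta$ times the price of the path up to $z^\sharp$.

Extend the path horizontally from $z^\sharp$ to $R$. This adds at most $a'\log(1+\delta/b')\le\delta/\mu_0$ to its price and makes it a lesson. Thus $J\ge(1-\delta)(h(a',b')-\delta/\mu_0)$, and Lemma 4 completes the proof. ∎

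### B. General Clients

**Lemma 14.** Under (4), $J\ge\frac34(a-b)-C\delta^{1/4}$.

*Proof.* Let $\beta=\sqrt\delta$ and $y_j=a-j\beta$. Let $n$ be the largest integer with $y_n\ge b+3\delta$. We may assume $n\ge2$ and $J\le1$.

Let $r_j$ be the first time from $t_0$ on with $\ell\le y_j$, so that $t_1<r_1\le\dots\le r_n\le T$. By Lemma 12, $y_jN_k-r_j^{2/3}\le S_k\le y_jN_k$ at time $r_j$. If $Z_k$ denotes the signed total adjustment on arm $k$, it follows that
$$\sum_k\big|Z_k(r_j)-(y_j-\mu_k)N_k(r_j)\big|\le2\delta r_j.\tag{6}$$
Define the potential $\omega_j=\sum_k(y_j-\mu_k)^+N_k(r_j)/r_j$. By (6), the rounds in $(t_1,r_1]$ contribute at least $\omega_1-3\delta$ to $J$.

*One step.* Fix $j<n$ and put
$$\alpha_j=\frac{r_j}{r_{j+1}},\quad q_k=\frac{N_k(r_j)}{r_j},\quad v_k=\frac{N_k(r_{j+1})-N_k(r_j)}{r_{j+1}},$$
$$d_k=y_{j+1}-\mu_k,\qquad x_k=d_kv_k-\alpha_j\beta q_k.$$
By (6), the rounds in $(r_j,r_{j+1}]$ contribute at least $\sum_k|x_k|-4\delta$ to $J$.

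Let $\Lambda=\{k:d_k>0\}$. Then
$$\omega_{j+1}=\sum_\Lambda\big(x_k+\alpha_j(d_k+\beta)q_k\big),\qquad\omega_j\ge\sum_\Lambda(d_k+\beta)q_k.$$
Using $1-\alpha_j=\sum_kv_k$, we obtain
$$\sum_k|x_k|+\omega_j-\omega_{j+1}\ge\sum_kx_k^-+\Big(\sum_\Lambda v_k\Big)\Big(\sum_\Lambda d_kq_k\Big).$$
Put $\theta_k=\min\{1,d_k^+v_k/(\alpha_j\beta q_k)\}$ and $Q=\sum_kq_k\theta_k$. The first term on the right is at least $\alpha_j\beta(1-Q)$. By Cauchy–Schwarz, the second is at least $\big(\sum_\Lambda\sqrt{v_kd_kq_k}\big)^2\ge\alpha_j\beta Q^2$.

Now $1-Q+Q^2\ge\frac34$. Summing over $j$ and using $n\beta\le1$ gives
$$J\ge\tfrac34\beta\sum_{j<n}\alpha_j-7\beta.\tag{7}$$

*Most steps are short.* Each step also satisfies $\sum_k|x_k|\ge(1-\alpha_j)\min_k|d_k|-\beta$. Since $J\le1$,
$$\sum_{j<n}(1-\alpha_j)\min_k|y_{j+1}-\mu_k|\le3.$$
The minimum is below $\sqrt\beta$ for at most $K(2/\sqrt\beta+1)$ indices $j$. Hence $\beta\sum_{j<n}(1-\alpha_j)\le(3K+3)\sqrt\beta$. Substitute this into (7) and use $\beta(n-1)\ge a-b-3\delta-2\beta$. ∎

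### C. Proof of Theorem 5

Take $\eta=\delta^2/(4L)$. Call a client *ordinary* if it meets the first two conditions of (4) and has $A_m(T)\le\delta^2T$. By (1) and (2), the expected number of other clients is at most
$$Mt_0^{-c}+\frac{L(B_0+M)}{\delta\log t_0}+\frac{B_0/\lambda+B}{\delta^2}\le\delta M$$
for large $\lambda$.

Suppose an ordinary client has $N_\dagger(T)\ge\delta T$, and let $y=\min_{t_0\le t\le T}\ell(t)$. Lemma 12 gives
$$yN_\dagger(T)\le(b_m+\delta)N_\dagger(T)+2\delta^2T.$$
So $y\le b_m+3\delta$ and (4) holds. Lemmas 13 and 14 give $J_m\ge p_m-C\delta^{1/4}$. Since $p_m\le2$ for all clients,
$$\sum_mp_m\frac{\mathbb EN_{\dagger,m}(T)}T\le\mathbb E\sum_mJ_m+C\delta^{1/4}M.$$
Summation by parts and (1) give
$$\sum_mJ_m\le B_0/\lambda+B(1+\log T)\le B\log T+\delta M.$$
Choose $\delta$ small in terms of $\xi$. ∎

## Appendix D. TOB: Performance Analysis

### A. Proof of Lemma 6

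For $\delta\le\mu_0/14$, the type assigned in Step 1 satisfies $4\delta\le a_m-a\le7\delta$ and $4\delta\le b_m-b\le7\delta$.

No reward is lowered through time $s$, so $\ell\ge a+3\delta$ on $[\Theta_m,s]$. In this period, a regular pull of $k_\dagger$ in round $r$ with $\hat\mu_\dagger\le a+2\delta$ requires $N_\dagger\le L\delta^{-2}\log r$. Consequently, for $\Theta_m\le t\le s$,
$$\#\{r\in(\Theta_m,t]:\ k_\dagger\text{ is pulled and }\hat\mu_\dagger(r-1)\le a+2\delta\}\le2L\delta^{-2}\log t.\tag{8}$$
This bounds the bonuses paid through time $s$, and proves the cost bound for $t\le s$.

Let $N_o(t)=t-N_\dagger(t)$. Let $S_o\le s$ be the total reward shown on non-target arms by time $\lfloor s\rfloor$. This total never increases afterwards. Target rewards are never lowered, so $\ell\ge\mu_0/2$ from $T_0$ on. For $t\ge T_1\ge T_0^2$, Lemma 12 gives
$$N_o(t)\le\frac2{\mu_0}(s+Kt^{2/3}).$$
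This proves the pull bound, and the cost bound for the reserve type. Now consider a ready client and $t>s$.

*The floor holds.* Showing $1$ cannot lower $\hat\mu_\dagger$. Any other target pull after $T_0$ starts at or above the floor and lowers $\hat\mu_\dagger$ by at most $1/N_\dagger\le\delta$. The floor is nonincreasing. So the inequality $\hat\mu_\dagger(r)\ge y(r/s)-\delta$ persists once it holds, and for a ready client it holds from $T_1$ on.

*Penalties.* Write $y=y(t/s)$. Since $\ell\ge y-\delta$ on $[T_0,t]$, Lemma 12 gives $(y-\delta)N_o(t)\le S_o+Kt^{2/3}$. All raw empirical means are at most $a+8\delta$, and so $S_o\le(a+8\delta)s$. The total penalty is therefore at most
$$(a+8\delta)N_o(t)-S_o\le S_o\Big(\frac{a+8\delta}{y-\delta}-1\Big)+Ct^{2/3}\le s\big[a(z(t/s)-1)+C\delta\big]+Ct^{2/3}.$$

*Bonuses.* If $b_m\ge a+\delta$, then $\hat\mu_\dagger\ge a$ from $T_0$ on and no bonus is paid. Suppose $b_m<a+\delta$. At time $\lfloor s\rfloor$, Lemma 12 and (8) give
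$$(a+3\delta)N_\dagger\le(a+2\delta)N_\dagger+2s^{2/3},$$
so $N_\dagger\le2s^{2/3}/\delta$. Applying Lemma 12 to the other arms then yields
$$S_o\ge(a+3\delta)\big(\lfloor s\rfloor-2s^{2/3}/\delta\big)-Ks^{2/3}\ge as.$$

Let $r$ be the last regular round in $(s,t]$ in which the bonus rule applies. If there is none, the bonuses total at most $3L\delta^{-2}\log t\le t^{3/4}$. Otherwise put $N=N_\dagger(r-1)$ and evaluate $y,z,u$ at $r/s$. Before round $r$, the target's shown total is below $yN$ and its raw total is at least $bN$. So all bonuses through time $t$ total at most
$$(y-b)N+1+L\log t.$$
This suffices if $N\le t^{2/3}$. If not, regularity gives $\ell(r-1)\le y+t^{-1/4}$, and hence $as\le S_o\le y(r-N)+t^{3/4}$. It follows that
$$(y-b)N\le s(y-b)(r/s-z)+t^{3/4}=asu+t^{3/4},$$
where the equality comes from the definition of $\tau$. Since $u(r/s)\le u(t/s)$ and $C\delta\le\sqrt\delta$, adding penalties and bonuses proves the cost bound.

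*Readiness.* Suppose $\Theta_m\le\sqrt\lambda$. The case $b_m\ge a+\delta$ is immediate. Otherwise $\hat\mu_\dagger\le a+2\delta$ on $[\Theta_m,T_0]$, and (8) gives
$$N_\dagger(T_0)\le\sqrt\lambda+2L\delta^{-2}\log T_0\le3L\delta^3\lambda\le\delta N_\dagger(T_1).$$
The last step uses $N_\dagger(T_1)\ge\delta\lambda/L$ and $\delta\le1/(3L^2)$. If the bonus rule applies to every target pull in $(T_0,T_1]$, then $\hat\mu_\dagger(T_1)\ge1-\delta$. If not, $\hat\mu_\dagger\ge a$ at some time in $[T_0,T_1)$, and the persistence argument above gives $\hat\mu_\dagger(T_1)\ge a-\delta$. ∎

### B. Proof of Lemma 7

If no start time is below $t$, the sum is zero. Otherwise consider the last type with such a start time. The logarithms of its start times have spacing $g=w/((1-4\delta)B)$.

Put $f(v)=e^{-v}\phi(e^v)$, so that $\int f=w$. As $\phi$ is nondecreasing, $f(v)\le(e^g/g)\int_v^{v+g}f$. For large $B$, this type therefore contributes
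$$t\sum_m f(\log(t/s_m))\le te^gw/g\le(1-3\delta)Bt.$$

The start times of earlier types are at most $t/\lambda$, with logarithmic spacing at least $\sqrt\delta/B$. They sum to at most $(t/\lambda)(1+B/\sqrt\delta)$. All profiles are bounded by $C$, since $z,u\le R\le2/\mu_0$. So the earlier types contribute at most $\delta Bt$ for large $\lambda$. ∎

### C. Proof of Theorem 8 and Corollary 9

Let $\mathcal E$ be the event that at most $\delta B$ clients have $\Theta_m>T_0$ and at most $\delta M$ have $\Theta_m>\sqrt\lambda$. A sum $X$ of independent indicators satisfies $\mathbb P(X\ge x)\le(e\,\mathbb EX/x)^x$. By (2),
$$\mathbb P(\mathcal E^c)\le(e\lambda T_0^{-c}/\delta)^{\delta B}+(e\lambda^{-c/2}/\delta)^{\delta M}\le e^{-c'M}.$$

On $\mathcal E$, each estimate $\frac1M\sum_m\hat\mu_{k,m}(T_0)$ is within $2\delta<\Delta_0/2$ of $\nu_k$, so $k_\ddagger=k_\dagger$. Each client with $\Theta_m>T_0$ costs at most $1$ per round. By Lemmas 6 and 7, the unguarded spending through any $t>T_0$ is at most
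$$(1-2\delta)Bt+\delta Bt+CMt^{3/4}\le Bt,$$
because $T_0^{1/4}\ge C\lambda/\delta$. The guard is therefore never triggered on $\mathcal E$.

On $\mathcal E$, all but $\delta M$ clients are ready and have accurate types. By Lemma 4, the weights sum to at most $H+C\sqrt\delta M$. There are at most $C\delta^{-2}$ types, so
$$\log\max_ms_m\le\log T_1+\frac{H+C\sqrt\delta M}{(1-4\delta)B}+C\delta^{-2}\log\lambda\le\log T^*$$
for small $\delta$ and large $\lambda$.

For $T<T_1$, use $R_F(T)\le MT\le MT^*$. Otherwise apply the pull bound of Lemma 6 on $\mathcal E$. Clients with $\Theta_m>T_0$, together with the event $\mathcal E^c$, add at most $MT(T_0^{-c}+e^{-c'M})$. This proves Theorem 8.

The first part of Corollary 9 follows by choosing $\xi$ so that $T^*=o(T)$. For the second, Theorem 5 and $p_m\le2$ give, for every integer $T'\in[\lambda,T]$,
$$R_F(T)\ge R_F(T')\ge\tfrac12\Delta_0T'\,(P-B\log T'-\xi M).\tag{9}$$
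Take $T'=T$ and $\xi$ small. ∎

### D. UCB1 Clients: Theorem 10

Target rewards are never lowered. By Hoeffding's inequality and a union bound over the pull count, the target's index in round $t$ is below $\mu_0$ with probability at most $t^{-3}$.

On $\mathcal E$, every non-target arm of every client has $S_k\le T^*$ at all times. Such an arm has index at least $\mu_0$ in a round $t\le T$ only if
$$N_k\le\max\{2T^*/\mu_0,\ 8\log T/\mu_0^2\}.$$
This proves the regret bound.

In the large-federation limit, $M/\log T\to\infty$, so $Te^{-cM}\to0$. Also $T^*=T^{H/(B\log T)+O(\xi)}$. Together with $R_F(T)\le MT$, this gives the upper exponent.

For the lower exponent, if $P\ge3\xi M$, apply (9) with $T'=\lfloor\min\{T,e^{(P-2\xi M)/B}\}\rfloor$. Otherwise use $R_F(T)\ge\Delta_0M$, which follows from initialization. Finally let $\xi\to0$. ∎

## Appendix E. Start-up Capital: Theorem 11

Make no adjustments in the first $K$ rounds, and select the arm with the largest pooled reward. By Hoeffding's inequality, it is $k_\dagger$ except with probability $Ke^{-M\Delta_0^2/2}$. Afterwards, show $0$ on all other arms, and show $1$ on the selected arm whenever its empirical mean is below $\mu_0/2$. Use the guard of TOB.

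Suppose the selection is correct, and consider the unguarded process. The target's index is always at least $\mu_0/4$. After one pull this follows from the exploration term. After two or more pulls, its empirical mean is at least $\mu_0/4$ by induction. Every other arm has $S_k\le1$, so it is pulled at most $C\log t$ times by time $t$.

By considering the last bonus round, client $m$'s bonuses total at most $1+V_m$, where
$$V_m=\sup_{n\ge0}\Big(\frac{n\mu_0}2-\sum_{i\le n}X_i\Big)$$
and the $X_i$ are its raw target rewards. By Hoeffding's lemma, $\exp\big(4\mu_0(n\mu_0/2-\sum_{i\le n}X_i)\big)$ is a supermartingale. Hence $\mathbb P(V_m>x)\le e^{-4\mu_0x}$ and $\mathbb Ee^{2\mu_0V_m}\le2$. By independence, $\sum_mV_m\le M/\mu_0$ except with probability $e^{-M}$.

Outside these failure events, the spending through time $t>K$ is at most
$$CM\log t\le CM\log(C\lambda)+Bt,$$
where we used $\log t\le\log x+t/x$ with $x=C\lambda$. With the stated capital, the guard is never triggered, and the regret bound follows. ∎
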